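# Optimal Decay Rates for Moment-Based Stabilization of Cascades of Stable Plants and Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-gain designs based on steady-state cascade operators need only a few moments of the plant, but they slow down when applied repeatedly. We determine how much of this loss can be avoided. The setting is a cascade of $N$ measured integrators, each preceded by a stable single-input single-output plant of unit DC gain, with a common stability margin and a common gain bound $M\ge3$. If only the DC gains are known, closing one stable loop at a time gives a guaranteed decay rate that is at best exponentially small in $N$. If a fixed number $k$ of moments of each plant is known, the best worst-case rate over all static feedbacks is $\exp(-\frac\pi2\sqrt{N/k})$ up to a constant factor, and an explicit design attains it. For known DC gains we also find, up to a constant factor, the logarithm of the best rate at every controller order. Without a limit on the order, the best rate of a linear time-invariant controller is $N^{-2}$ up to logarithmic factors.

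**Index Terms:** Low-gain feedback, recursive design, feedforward systems, moments, tuning regulator, fundamental limitations.

## I. Introduction

A stable plant followed by an integrator can be stabilized from its DC gain alone, by slow feedback of the integrator state [2]. The closed loop is again a stable plant, so the step can be repeated. This gives a recursive design for the feedforward cascade

$$
s\,\eta_i=P_i(s)\,\eta_{i-1},\qquad i=1,\dots,N,\qquad \eta_0=u, \tag{1}
$$

where the $P_i$ are stable and only the integrator states $\eta_i$ are measured.

Simpson-Porco, Astolfi and Scarciotti [1] place such designs in a general theory of steady-state cascade (SSC) operators. These operators depend only on moments of the plant [1, Theorem 3], and so the resulting low-gain designs (see also [3]) trade performance for model information [1, Remark 5]. In [1, Section V] they ask how the designs can be modified so that performance does not degrade when they are applied repeatedly to a feedforward system.

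We answer this question for (1), measuring performance by the guaranteed decay rate. No linear time-invariant (LTI) controller designed from the DC gains can prevent the degradation. It can, however, be made far milder than the recursion allows.

*Contributions:* There are three, summarized in Table I for the plant class of Section II. First, Section III-A shows that the recursion loses an exponential factor, however it is tuned. Second, Section III-B finds the best rate of any static feedback computed from $k$ moments per plant. This is the main result. Third, Section IV determines what controller states add when $k=1$.

| Controller | Plant data | Best guaranteed rate |
|---|---|---|
| Static, one stable loop at a time | DC gains | $\exp(-\Theta(N))$ |
| Static | $k$ moments, $k$ fixed | $\Theta\big(\exp(-\frac\pi2\sqrt{N/k})\big)$ |
| LTI, order $d\le N$ | DC gains | $\exp\Big(-\Theta\Big(\frac{N\log(2+d/\sqrt N)}{\sqrt N+d}\Big)\Big)$ |
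| LTI, any order | DC gains | $N^{-2}$, up to logarithmic factors |

*Table I. Worst-case decay rates for the cascade (1).*

*Notation:* The imaginary unit is $\mathrm j$, and $\omega:=|s|$ throughout. We set $\mathbb H_\alpha:=\{s:\operatorname{Re}s\ge-\alpha\}$, $x_+:=\max\{x,0\}$ and $\log^+x:=(\log x)_+$. The positive constants $c,C$ may change between occurrences and depend only on the bound $M$ below.

## II. Guaranteed Decay Rates

### A. Definitions and Interpretation

Fix $M\ge3$. Let $\mathcal P$ be the set of real rational functions $P$ with $P(0)=1$ and $|P|\le M$ on $\mathbb H_1$, taken with minimal realizations. Thus the DC gain and the stability margin are normalized to one. The *first $k$ moments* of $P$ are, up to sign, its Taylor coefficients of orders $0,\dots,k-1$ at the origin.

For $P_1,\dots,P_N\in\mathcal P$, put $Q_i:=P_1\cdots P_i$ and $Q_0:=1$. Schwarz's lemma gives $|P_i-1|\le(M+1)|s/(s+2)|$ on $\mathbb H_1$. Hence on $\mathbb H_1$,

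$$
|P_i-1|\le2M\omega,\qquad |Q_i-1|\le2Mi\omega(1+2M\omega)^i. \tag{2}
$$

An LTI controller of order at most $d$ has the form $u=-\sum_{i=1}^N(q_i/q_0)\eta_i$, where the $q_i$ are real polynomials, $q_0\neq0$, and $\deg q_i\le\deg q_0\le d$. Every such list of polynomials is realized by the observer canonical form. The closed-loop eigenvalues in $\mathbb H_1$ are the zeros of

$$
\chi(s):=\sum_{i=0}^Nq_i(s)Q_i(s)s^{N-i}. \tag{3}
$$

For static feedback ($d=0$) we write $q_i=\kappa_i$.

The controller *achieves the rate* $\alpha\in(0,1]$ if $\chi$ has no zero in $\mathbb H_\alpha$. Let $\alpha^\star(N,k,d)$ be the supremum of those $\alpha$ with the following property: for every list of first $k$ moments occurring in $\mathcal P^N$, some controller of order at most $d$ achieves the rate $\alpha$ for all cascades in $\mathcal P^N$ with those moments. The value $d=\infty$ allows any finite order. For $k=1$ there is only one list of moments.

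To relate this to [1], take $\kappa_0=1$ and suppose that $\kappa_1,\dots,\kappa_{i-1}$ stabilize the first $i-1$ stages. The stable system driving the $i$th integrator then has DC gain $1/\kappa_{i-1}$. Both of its SSC operators are multiplication by this number, and the low-gain step of [1, Section III-A] selects $\kappa_i=\epsilon_i\kappa_{i-1}$ for a tuning parameter $\epsilon_i>0$. Each step needs the preceding loop to be stable. We therefore define $\alpha_{\rm seq}(N)$ like $\alpha^\star(N,1,0)$, but require in addition that $\kappa_1,\dots,\kappa_n$ stabilize the first $n$ stages for every $n<N$.

### B. Constraints Imposed by the Unknown Moments

Let
$$
h(s):=\tfrac12\big(s/(s+2)\big)^k,
$$
so that $|h|\le\frac12$ on $\mathbb H_1$. The unknown moments will enter through real multiples of $h$. The first lemma converts robustness to a real parameter into magnitude bounds. It uses the slit-plane idea from gain margin theory [4].

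**Lemma 1 (Real Perturbations).** *Let $0<\alpha\le1$, and let $U$ be real rational and bounded on $\mathbb H_\alpha$. Suppose that $1+\theta hU$ has no zero in $\mathbb H_\alpha$ for any $\theta\in[-1,1]$. Then:*

*(i) $\int_x^{2x}\log^+|hU(\mathrm jy)|\,\frac{dy}y\le C$ for all $x>0$;*

*(ii) if $k=1$, then $\max\{|U|,|1-U|\}\le13|s+2|/\alpha$ on $\mathbb H_{\alpha/2}$.*

*Proof:* The function $f:=hU$ omits $(-\infty,-1]\cup[1,\infty)$. So $g:=\sqrt{1-f^2}$ is analytic and bounded, $\operatorname{Re}g>0$, and $0<g\le1$ on the real axis. Moreover $|f|^2=|1-g||1+g|\le|1+g|^2$. Thus $\log|1+g|$ is a bounded harmonic majorant of $\log^+|f|$. Its value at $x>0$ is at most $\log2$, and Poisson's formula at $x$ gives (i).

For (ii), let $\operatorname{Re}s=-\alpha/2$ and write $s+\alpha=\omega\mathrm e^{\mathrm j\vartheta}$, so that $\cos\vartheta=\alpha/(2\omega)$. The Schwarz–Pick lemma, applied to $s$ and the real point $\omega-\alpha$, gives $|g(s)|\le(1+|\sin\vartheta|)/\cos\vartheta$. Hence $|f(s)|\le6\omega/\alpha$, that is, $|U(s)/(s+2)|\le12/\alpha$. The maximum principle extends this bound to $\mathbb H_{\alpha/2}$. ∎

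For a given controller, define
$$
p:=\sum_{i=0}^Nq_is^{N-i},\qquad W_i:=q_is^{N-i}/p. \tag{4}
$$
Here $p$ is (3) with all $P_i=1$, and $\sum_iW_i=1$.

**Lemma 2 (Test Plants).** *Suppose that the controller achieves the rate $\alpha$ for all cascades in $\mathcal P^N$ with $P_i=1+O(s^k)$. Then:*

*(i) Lemma 1 applies to $U=\sum_{i=1}^N\sigma_iW_i$ for all $\sigma_i\in[-1,1]$;*

*(ii) $W_0(8k)>1/3$.*

*Proof:* For (i), take $Q_i=1+\theta\sigma_ih$ for $i\ge1$. The plants $P_i=Q_i/Q_{i-1}$ are bounded by $3$ on $\mathbb H_1$, and $\chi=p\,(1+\theta hU)$.

For (ii), take $P_1=1-4\theta h$ with $\theta\in[0,1]$, and all other plants equal to $1$. Since $4h(8k)\ge2\mathrm e^{-1/4}>3/2$, the value $z=P_1(8k)$ covers $[-\frac12,1]$. At $s=8k$, the quantity $\chi/p=W_0+z(1-W_0)$ does not vanish for these $z$ and equals $1$ at $z=1$. It is therefore positive at $z=-\frac12$. ∎

## III. Static Feedback

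### A. Closing One Loop at a Time

**Theorem 1 (Recursive Design).** *For all $N\ge1$,*
$$
\tfrac14(8M)^{-2N}\le\alpha_{\rm seq}(N)\le CN2^{-N/4}.
$$

This result is a baseline, and both of its mechanisms are familiar. Well-separated coefficient ratios make a polynomial Hurwitz [5], and a zero-free sector for all partial sums forces coefficients to decay quickly [6].

*Proof:* For the upper bound, let $N\ge2$ and take all $P_i=1$. Each $\sum_{i\le n}\kappa_is^{n-i}$ is Hurwitz. By the Hermite–Biehler theorem, its even part is $\kappa_n\prod_l(1+b_ls^2)$ with $b_l>0$. Hence $\kappa_{n-2}^2\ge2\kappa_n\kappa_{n-4}$ for $n\ge4$, so the ratios $\mu_n:=\kappa_n/\kappa_{n-2}$ satisfy $\mu_n\le\mu_{n-2}/2$.

Lemma 2(ii) gives $\mu_2=\kappa_2<128$, and for $N\geq 3$ the Hurwitz condition for cubics gives $\mu_3<\kappa_2$. Thus $\mu_N\le C2^{-N/2}$. On the other hand, $1/\mu_N$ is the second elementary symmetric function of the reciprocal roots of $p$, so $1/\mu_N\le N^2/\alpha^2$. This proves the upper bound.

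For the lower bound, take $\rho=1/(8M)$ and $\epsilon_i=\rho^{2i}$. Fix $n\le N$. We show that the sum of the terms $t_i:=\kappa_iQ_is^{n-i}$, $0\le i\le n$, has no zero in $\mathbb H_{\epsilon_n/4}$. This is clear at $s=0$. Otherwise $t_i=t_{i-1}\epsilon_iP_i/s$. If $\omega\ge\rho$, then $|t_i|\le|t_{i-1}|/8$ and $t_0$ dominates.

If $\omega<\rho$, then $|P_i-1|\le\frac14$. Choose $l\in\{1,\dots,n\}$ minimizing $|\log(\epsilon_l/\omega)|$. The terms decrease by a factor of at least $12$ at each step away from the pair $t_{l-1},t_l$. Also $\operatorname{Re}(s+\epsilon_lP_l)\ge\epsilon_l/2$, which gives $|t_l|\le\frac52|t_{l-1}+t_l|$. The other terms therefore have total modulus at most $(|t_{l-1}|+|t_l|)/11\le\frac6{11}|t_{l-1}+t_l|$, and the sum is nonzero. ∎

### B. The Optimal Static Design

We now drop the requirement that the intermediate loops be stable.

**Theorem 2 (Optimal Rate from $k$ Moments).** *For all $N,k\ge1$,*
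$$
\frac c{k^3}\exp\Big(-\frac\pi2\sqrt{\frac Nk}\Big)\;\le\;\alpha^\star(N,k,0)\;\le\;C\exp\Big(-\frac\pi2\sqrt{\frac Nk}\Big).
$$

The upper bound covers gains of any size, obtained by any method. It is proved for the moments of the constant plant $1$, using test plants of order at most $k$. In particular, first-order plants suffice when only the DC gains are known.

The theorem also quantifies the value of model information. For $k\le N$, a static design can guarantee a polynomial rate exactly when $k$ is at least of order $N/\log^2N$. Comparison with Theorem 1 shows that, for $k=1$ and large $N$, a near-optimal design cannot be reached by closing stable loops one at a time.

The constant $\pi/2$ comes from a conservation law for the cancellation among the terms of a Hurwitz polynomial.

**Lemma 3 (Cancellation Integral).** *If $p$ is a real monic Hurwitz polynomial of degree $N$, and $S(y):=\log\big(p(y)/|p(\mathrm jy)|\big)$, then*
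$$
\int_0^\infty S(y)\,\frac{dy}y=\frac{\pi^2N}8. \tag{5}
$$

*Proof:* For $|\vartheta|<\pi$, the symmetry $y\mapsto1/y$ and the series for the logarithm give
$$
J(\vartheta):=\int_0^\infty\big(\log|y+\mathrm e^{\mathrm j\vartheta}|-\log^+y\big)\frac{dy}y=2\sum_{n\ge1}\frac{(-1)^{n+1}\cos n\vartheta}{n^2}=\frac{\pi^2}6-\frac{\vartheta^2}2.
$$
A root $-r\mathrm e^{\mathrm j\vartheta}$, with $|\vartheta|<\pi/2$, contributes $J(\vartheta)-J(\vartheta-\frac\pi2)=\frac{\pi^2}8-\frac{\pi\vartheta}2$. The angles sum to zero because $p$ is real. ∎

Roughly, the unknown moments tolerate only $S(y)\approx k\log(1/y)$ at a low frequency $y$. The total (5) must then be spread over many decades of frequency.

#### 1) Proof of the Upper Bound in Theorem 2

Consider a static controller as in Lemma 2, with $\kappa_0=1$. Then $p$ is Hurwitz and has positive coefficients. Put $\beta:=\alpha/8$ and $T:=\log(2/\beta)$.

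*a) A bound at all frequencies.* Use the Kharitonov sign pattern [7], $\sigma_i=(-1)^{\lfloor(N-i)/2\rfloor}$. Each $\sigma_i\mathrm j^{N-i}$ equals $1$ or $\mathrm j$, so the function $U$ of Lemma 2(i) satisfies
$$
\sqrt2\,|U(\mathrm jy)|\,|p(\mathrm jy)|\ge p(y)-y^N.
$$
Since $y^N\le|p(\mathrm jy)|+(p(y)-y^N)$, we get $\mathrm e^{S(y)}\le1+2\sqrt2|U(\mathrm jy)|$. Therefore
$$
S(y)\le\log7+\log^+|hU(\mathrm jy)|+\tfrac k2\log(1+4/y^2).
$$
We have $\int_\beta^\infty\frac12\log(1+4/y^2)\frac{dy}y\le T^2/2+C$. Applying Lemma 1(i) on dyadic intervals gives
$$
\int_\beta^{32k}S\,\frac{dy}y\le\frac{kT^2}2+CkT,\qquad\int_\beta^{2\beta}S\,\frac{dy}y\le CkT. \tag{6}
$$

*b) High frequencies.* Lemma 2(ii) says that $\sum_{i\ge1}\kappa_i(8k)^{-i}<2$. For $y\ge32k$ it follows that $\sum_{i\ge1}\kappa_iy^{-i}\le16k/y\le\frac12$. So $S(y)\le Ck/y$, and this range contributes at most $C$ to (5).

*c) Low frequencies.* Let $b:=-\sum1/\lambda$, summed over the roots of $p$. As $\operatorname{Re}\lambda<-\alpha$, we have $\sum|\lambda|^{-2}\le b/\alpha$. Using $|\log(1+z)-z|\le|z|^2$ for $|z|\le\frac12$, we obtain
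$$
|S(y)-by|\le2by^2/\alpha\le by/2\qquad(0<y\le2\beta).
$$
Hence $\int_0^\beta S\,\frac{dy}y\le3\int_\beta^{2\beta}S\,\frac{dy}y$.

Combining these estimates with (5) and (6) yields $\pi^2N/8\le k(T+C)^2/2$. Thus $T\ge\frac\pi2\sqrt{N/k}-C$. ∎

#### 2) Proof of the Lower Bound in Theorem 2

We choose poles that use all of the tolerated cancellation. For $l\ge1$, set
$$
r_l:=r_0\exp\Big(-\frac\pi2\sqrt{\frac lk}\Big),\qquad p(s):=\prod_{l=1}^N(s+r_l)=\sum_{i=0}^Na_is^{N-i},\qquad\alpha:=\frac{r_N}{48}. \tag{7}
$$
In this proof $p$ denotes this target polynomial. Appendix A shows that
$$
\omega^kp(\omega)\le\big(\mathrm e^2\max\{\omega,r_0\}\big)^k|p(s)|\qquad\text{for }\operatorname{Re}s=-\alpha. \tag{8}
$$
Also $|p(s)|\ge\omega^N$ on $\mathbb H_\alpha$, because $|s+r_l|\ge\omega$ there.

Let $\omega_1\le1/(4M)$ and $\varepsilon\le\omega_1/(2M)$ be small constants, to be fixed in this order and depending only on $M$. Since $r_l\le Cr_0k^3/l^3$, we can take $r_0=c\varepsilon k^{-3}\le\varepsilon$ such that $\sum_{l>i}r_l\le\varepsilon/(i+1)^2$ for all $i\ge0$. Every set of $i+1$ positive integers has its largest element above $i$, and so
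$$
a_{i+1}\le a_i\sum_{l>i}r_l\le\frac{\varepsilon\,a_i}{(i+1)^2}. \tag{9}
$$

*a) The gains.* Let $\bar P_i$ be the known Taylor polynomial of $P_i$ of degree at most $k-1$. Put $\bar Q_i:=\bar P_1\cdots\bar P_i$ and $\delta_i:=P_i-\bar P_i$. The Taylor coefficients of $P_i$ are bounded by $M$, so for $\omega\le\frac12$,
$$
|\bar P_i-1|\le2M\omega,\qquad|\delta_i|\le2M\omega^k.
$$
Define $\kappa_N,\dots,\kappa_0$ by the triangular linear system
$$
\bar\chi(s):=\sum_{i=0}^N\kappa_i\bar Q_i(s)s^{N-i}=p(s)+O(s^{N+1}). \tag{10}
$$
For $k=1$ this is simply $\kappa_i=a_i$.

By Cauchy's estimate on $\omega=1/(2Mn)$, the coefficient of $s^l$ in $\bar Q_n$ has modulus at most $3(2Mn)^l$. By (9) and the inequality $[(i+1)\cdots(i+l)]^2\ge[(i+1)(i+l)]^l$, we have $(i+l)^la_{i+l}\le a_i(\varepsilon/(i+1))^l$. If $|\kappa_n|\le2a_n$ for all $n>i$, comparing the coefficients of $s^{N-i}$ in (10) gives
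$$
|\kappa_i-a_i|\le6a_i\sum_{l\ge1}\Big(\frac{2M\varepsilon}{i+1}\Big)^l\le\frac{C\varepsilon\,a_i}{i+1}. \tag{11}
$$
For small $\varepsilon$, downward induction proves (11) and $a_i/2\le\kappa_i\le2a_i$ for all $i$.

*b) The range $\omega\ge\omega_1$, $s\in\mathbb H_\alpha$.* From (11), $a_i\le\varepsilon^i$ and $|Q_i|\le M^i$,
$$
|\chi-p|\le\Big(C\varepsilon+3\sum_{i\ge1}(M\varepsilon/\omega_1)^i\Big)\omega^N\le C\frac\varepsilon{\omega_1}|p(s)|. \tag{12}
$$

*c) The range $\omega\le\omega_1$, $\operatorname{Re}s=-\alpha$.* The difference $\bar\chi-p$ consists of the terms of $\bar\chi$ of degree above $N$. By Cauchy's estimate on the circle of radius $1/(2M)$, the terms of $\bar Q_i$ of degree above $i$ have total modulus at most $(4M\omega)^i$. Hence
$$
|\bar\chi-p|\le\sum_{i\ge1}2a_i(4M)^i\omega^N\le C\varepsilon|p(s)|. \tag{13}
$$

Next, $Q_i-\bar Q_i=\sum_{l\le i}\delta_lP_1\cdots P_{l-1}\bar P_{l+1}\cdots\bar P_i$. This differs from $\sum_{l\le i}\delta_l$ by at most $Ci^2\omega^{k+1}(1+2M\omega)^i$. With $w_i:=a_i\omega^{N-i}$, it follows that
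$$
|\chi-\bar\chi|\le C\omega^k\Big[\sum_{l=1}^N\Big|\sum_{i\ge l}a_is^{N-i}\Big|+\sum_ii|\kappa_i-a_i|\omega^{N-i}+\sum_ii^2\omega(1+2M\omega)^iw_i\Big]. \tag{14}
$$
Let $m:=\lfloor2\sqrt{\varepsilon/\omega}\rfloor$. Then $m\omega\le m^2\omega\le4\varepsilon$, and (9) gives $w_{i+1}\le w_i/4$ for $i\ge m$. We bound the three sums in turn, using $\sum_iw_i=p(\omega)$.

By Newton's inequalities, $(w_i)$ is unimodal, with a mode $i_*\le m$. Since $\operatorname{Re}s<0$, every sum of consecutive powers of $s/\omega$ has modulus at most $\sqrt2$. For $l>i_*$, Abel summation gives $|\sum_{i\ge l}a_is^{N-i}|\le\sqrt2w_l$. For $l\le i_*$, it gives $|\sum_{i<l}a_is^{N-i}|\le\sqrt2w_l$. So the first sum is at most $\sqrt2\,p(\omega)+m|p(s)|$.

The second sum is at most $Cp(\omega)$ by (11). In the third, a term with $i\le m$ is at most $Cw_i$, and a term with $i=m+l$, $l\ge1$, is at most $Cl^22^l4^{-l}w_m$. So the third sum is also at most $Cp(\omega)$.

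Now (8), (13) and (14), together with $\mathrm e^2\omega_1<1$, give
$$
|\chi-p|\le C(\omega_1+\varepsilon)|p(s)|. \tag{15}
$$

Fix $\omega_1$ and then $\varepsilon$ so that (12) and (15) both give $|\chi-p|<|p|$. Rouché's theorem on large half-discs shows that $\chi$ has no zero in $\mathbb H_\alpha$. By (7), $\alpha=ck^{-3}\exp(-\frac\pi2\sqrt{N/k})$. ∎

**Remark 1 (Static Design Literature Notes).** Recursive stabilization of feedforward systems goes back to [8], [9]. Radial integrals like (5) belong to the theory of polynomials with positive coefficients (see [10]), and we claim no novelty for that identity. Moroz [11] proves that the condition number of a polynomial's roots is exponential in the number of roots in certain discs, which is a related mechanism. The pattern (7) is analogous to the tapered clustering of poles [12] behind root-exponential rational approximation [13].

The closest limitations for long chains that we know concern identification from noisy data. These include sample complexity exponential in the controllability index [14] and experiment duration governed by controllability depth [15]. Here the data are exact but incomplete. We are not aware of an earlier determination of the optimal decay rate in this setting. □

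## IV. Dynamic Feedback

In this section $k=1$ and $N\ge2$. The designs use the filter denominators
$$
\varphi_n(s):=\prod_{l=1}^n\Big(1+\frac{4Mn}ls\Big),\qquad A_n:=4Mn\sum_{l=1}^n\frac1l.
$$
Appendix B shows that, if $\alpha A_n\le\frac12$, then on $\mathbb H_\alpha$,
$$
|\varphi_n|\ge\tfrac14(1+2M\omega)^n,\qquad|1-1/\varphi_n|\le2A_n\omega. \tag{16}
$$

### A. Controllers of Unrestricted Order

**Theorem 3 (All LTI Controllers).** *For all $N\ge2$,*
$$
\frac c{N^2\log N}\le\alpha^\star(N,1,\infty)\le\frac{C\log^2N}{N^2}.
$$
*The lower bound is attained by a controller of order $N^2$ that measures only $\eta_N$.*

Some degradation is therefore unavoidable. The upper bound uses all-pass test plants, as in the study of delay margins [16].

*Proof:* For the upper bound, let $m=\lfloor N/2\rfloor$. Take $P_1=\dots=P_m=(2-s)/(2+s)$, take $P_{m+1}=1+\theta h$, and let the other plants equal $1$. All of these belong to $\mathcal P$ for $|\theta|\le1$. If $\chi_0$ denotes (3) at $\theta=0$, then $\chi=\chi_0(1+\theta hU)$ with
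$$
U=\frac1{\chi_0}\Big(\frac{2-s}{2+s}\Big)^m\sum_{i>m}q_is^{N-i}.
$$
The function $U$ vanishes to order at least $m$ at $2$, and $1-U$ vanishes to order at least $m$ at $0$. Lemma 1(ii) bounds both. Apply Schwarz's lemma to $U/(s+2)$ on $\mathbb H_0$ and to $(1-U)/(s+2)$ on $\mathbb H_{\alpha/2}$. At $x=\sqrt\alpha$ this gives
$$
1\le|U(x)|+|1-U(x)|\le\frac{39}\alpha\Big[\Big(\frac{2-x}{2+x}\Big)^m+\Big(\frac x{x+\alpha}\Big)^m\Big]\le\frac{78}\alpha\mathrm e^{-m\sqrt\alpha/2}.
$$
So either $\alpha\le N^{-2}$ or $m\sqrt\alpha\le C\log N$.

For the lower bound, put $\alpha=1/(16NA_N)$ and $D=(s+2\alpha)\varphi_N$. Since $D(0)=2\alpha$, we may define
$$
q_0:=(D-2\alpha)^N/s^N,\qquad q_N:=D^N-(D-2\alpha)^N,
$$
with all other $q_i=0$. The degrees are $N^2$ and $N^2-1$. With $Y:=2\alpha/D$ and $Z:=1-(1-Y)^N$,
$$
\chi=D^N\big(1+Z(Q_N-1)\big).
$$
On $\mathbb H_\alpha$ we have $D\ne0$ and $\omega\le|s+2\alpha|$. By (16),
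$$
|1-Y|=\frac{|s+2\alpha(1-1/\varphi_N)|}{|s+2\alpha|}\le1+\frac1N,
$$
and hence $|Z|\le\mathrm eN|Y|$. Then (2) and (16) give $|Z(Q_N-1)|\le16\mathrm eMN^2\alpha\le\mathrm e/4<1$. ∎

### B. The Trade-Off Between Order and Rate

**Theorem 4 (Controllers of Order $d$).** *Let $N\ge2$ and $0\le d\le N$, and put*
$$
\Lambda:=2+\frac d{\sqrt N},\qquad\Psi:=\frac{N\log\Lambda}{\sqrt N+d}.
$$
*Then $\mathrm e^{-C\Psi}\le\alpha^\star(N,1,d)\le C\mathrm e^{-c\Psi}$.*

Thus $O(\sqrt N)$ controller states leave the rate root-exponential. A polynomial rate is attainable exactly when the order is at least a constant fraction of $N$. Orders $d>N$ are covered, up to a constant factor in the exponent, by the case $d=N$ and Theorem 3.

Since $\log(2+x)/(1+x)$ decreases for $x\ge0$, we have $\frac14\log N\le\Psi\le\sqrt N$.

#### 1) Proof of the Upper Bound in Theorem 4

Suppose that the controller achieves the rate $\alpha$ on $\mathcal P^N$, and let $W_i$ be as in (4). By Lemmas 1(ii) and 2(i), the functions $V_i:=\alpha W_i/(13(s+2))$, $0\le i\le N$, satisfy $|V_i|\le1$ on $\mathbb H_{\alpha/2}$.

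Call $i$ *dominant* at $x\in(0,8]$ if $|W_i(x)|\ge1/(N+1)$. Every such $x$ has a dominant index, and for that index
$$
|V_i(x)|\ge\mathrm e^{-b},\qquad b:=\log\big(130(N+1)/\alpha\big).
$$
By Lemma 2(ii), the index $0$ is dominant at $8$. Since $V_i$ vanishes to order at least $N-i$ at the origin, $|V_i(\alpha/4)|\le2^{-(N-i)}$. So every index dominant at $\alpha/4$ is at least $N-2b$.

We claim that, if $i$ is dominant at $x$ and $l$ is dominant at $x'\in[x,\Lambda x]$, then
$$
|i-l|\le C(d+\Lambda b). \tag{17}
$$
The Poisson kernels of $\mathbb H_0$ at $x$ and $x'$ are at least $1/(17\pi\Lambda x)$ for $y\in[x,4x]$. Since $\log|V_i|$ and $\log|V_l|$ are nonpositive and subharmonic, the ratio $R:=V_i/V_l=s^{l-i}q_i/q_l$ satisfies
$$
\int_x^{4x}\big|\log|R(\mathrm jy)|\big|\frac{dy}y\le C\Lambda b.
$$
Define $I(f):=\int_x^{2x}\log|f(2\mathrm jy)/f(\mathrm jy)|\frac{dy}y$. Then $|I(R)|\le C\Lambda b$. The functional $I$ turns products into sums, vanishes on constants, and has $I(s)=\log^22$. Moreover, $I(s-\lambda)$ is a continuous function of $\lambda/x\in\mathbb C$ that tends to zero at infinity, so it is bounded. Factoring $q_i$ and $q_l$ proves (17).

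Put $T:=\log(32/\alpha)$, and move from $\alpha/4$ to $8$ in steps of ratio at most $\Lambda$. By (17),
$$
N\le2b+C\Big(1+\frac T{\log\Lambda}\Big)(d+\Lambda b).
$$
If $T\ge\sqrt N$, then $T\ge\Psi$ already. Otherwise $b\le C\sqrt N$, and the last inequality gives $\Psi\le C(\log\Lambda+T)$. Theorem 3 and $T\ge\log32$ imply $\log\Lambda\le\log(2+\sqrt N)\le CT$. In both cases $T\ge c\Psi$. ∎

#### 2) Proof of the Lower Bound in Theorem 4

For $d\le\sqrt N$, the static design of Theorem 2 suffices. For $d>\sqrt N$, we place the poles in groups of $d$ and measure one integrator per group.

Let $b:=3N/d$ and $\omega_1:=\gamma\mathrm e^{-b}N^{-3}$, where $\gamma\le1$ is a small constant. Set
$$
r_0:=\frac{\omega_1}{6MN},\qquad r_l:=r_0\Lambda^{-4\lfloor(l-1)/d\rfloor}\quad(l\ge1),\qquad\alpha:=\frac{r_N}{4N}.
$$
Let $p:=\prod_{l=1}^N(s+r_l)=\sum_ia_is^{N-i}$ be the target polynomial. For $1\le i\le N$, write $i':=\min\{N,d\lceil i/d\rceil\}$ for the last index in the group of $i$. Take $q_0:=\varphi_d$ and $q_n:=\sum_{i:\,i'=n}a_is^{n-i}$ for $n\ge1$. This controller has order $d$, the bounds (16) apply, and
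$$
\frac\chi{\varphi_d}=s^N+\sum_{i\ge1}a_is^{N-i}\frac{Q_{i'}}{\varphi_d}=p+\sum_{n\ge1}q_ns^{N-n}\Big(\frac{Q_n}{\varphi_d}-1\Big). \tag{18}
$$

Let $s\in\mathbb H_\alpha$. Since $|s+r_l|\ge\max\{\omega,r_l(1-\frac1{4N})\}$, we have $|p(s)|\ge\frac12r_1\cdots r_n\omega^{N-n}$ for every $n$. Suppose that $n<N$ ends a group, and put $x:=r_n\Lambda^{-2}$. Then
$$
\sum_{l=1}^n\frac x{r_l}+\sum_{l=n+1}^N\frac{r_l}x\le3d\Lambda^{-2}\le b,
$$
so $p(x)\le\mathrm e^br_1\cdots r_nx^{N-n}$.

If $\omega\le x$, the terms of $p(s)$ with $i\le n$ have total modulus at most $(\omega/x)^{N-n}p(x)\le2\mathrm e^b|p(s)|$. If $\omega\ge x$, the same is true of the terms with $i>n$. In both cases $|\sum_{i\le n}a_is^{N-i}|\le3\mathrm e^b|p(s)|$. This also holds for $n=0$ and $n=N$. Taking differences,
$$
|q_ns^{N-n}|\le6\mathrm e^b|p(s)|\qquad(n\ge1).
$$

If $\omega\le\omega_1$, then (2) and (16) give $|Q_n/\varphi_d-1|\le CN^2\omega$. The second form of (18) then differs from $p$ by at most $C\gamma|p|$, which is less than $|p|$ for small $\gamma$.

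If $\omega\ge\omega_1$, use $|Q_{i'}/\varphi_d|\le M^i(1+2M\omega)^d/|\varphi_d|\le4M^i$ and $a_i\le(Nr_0)^i$. The first form of (18) then differs from $s^N$ by at most $\frac45\omega^N$.

So $\chi$ has no zero in $\mathbb H_\alpha$. Finally,
$$
\log(1/\alpha)\le C+5\log N+\frac Nd(3+4\log\Lambda)\le C\Psi.\qquad∎
$$

**Remark 2 (Tuning Estimators).** Consider the reversed cascade $s\eta_N=0$, $s\eta_{i-1}=P_i\eta_i$ for $2\le i\le N$, with output $y=P_1\eta_1$. A tuning estimator in the sense of [1, Section III-B] simulates the plants and injects $\kappa_i(y-\hat y)$ into the $i$th integrator. Eliminating the errors $\eta_i-\hat\eta_i$ gives the characteristic function (3). Theorems 1 and 2 therefore also describe the estimation error when the gains are computed from moments. Theorems 3 and 4 do the same for dynamic injection gains $q_i/q_0$. □

## V. Conclusions

For the cascade (1) with plants in $\mathcal P$, no LTI controller designed from the DC gains removes the degradation raised in [1]. Choosing the static gains jointly improves the guaranteed rate from exponential to order $\exp(-\frac\pi2\sqrt N)$, and no static design does better. A polynomial rate requires of order $N/\log^2N$ moments per plant for a static design, or of order $N$ controller states for a design from the DC gains.

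These results concern closed-loop eigenvalues and do not bound transient peaks. The constants have not been optimized. The sharp logarithmic factor in Theorem 3 remains open, as do extensions to multivariable stages, oscillators in place of integrators, and nonlinear or adaptive controllers.

## Appendix A: Proof of the Pole Pattern Estimate (8)

Put $\tau:=\log(r_0/\omega)$, $\tau_l:=\frac\pi2\sqrt{l/k}$ and $g(x):=\frac12\log(1+\operatorname{sech}x)$. The function $g$ is even and unimodal, and
$$
\tfrac13\mathrm e^{-|x|}\le\tfrac13\operatorname{sech}x\le g(x)\le\mathrm e^{-|x|}.
$$
Lemma 3 for the polynomial $s+1$ gives $\int_{\mathbb R}g=\pi^2/8$.

On $\operatorname{Re}s=-\alpha$ we have $|s+r_l|^2=\omega^2+r_l^2-2\alpha r_l$. Since $-\frac12\log(1-x)\le x$ on $[0,\frac12]$, it follows that $\log(p(\omega)/|p(s)|)\le G(\tau)+E(\tau)$, where
$$
G(\tau):=\sum_{l=1}^Ng(\tau-\tau_l),\qquad E(\tau):=\sum_{l=1}^N\frac{2\alpha r_l}{\omega^2+r_l^2}\le\frac{3\alpha}\omega G(\tau).
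$$
It suffices to show that $G+E\le k\tau_++2k$.

Let $G_\infty$ be the sum defining $G$, extended to all $l\ge1$. The sum of a nonnegative unimodal function over the positive integers is at most its integral plus its maximum. Therefore
$$
G_\infty(\tau)\le g(0)+\frac{8k}{\pi^2}\int_0^\infty v\,g(\tau-v)\,dv\le g(0)+\frac{8k}{\pi^2}\Big(\frac{\pi^2}8\tau_++1\Big)\le k\tau_++\frac{3k}2.
$$

Suppose first that $\tau\le\tau_N$, that is, $\omega\ge r_N$. Since $\alpha=r_N/48$, the last bound gives $2E\le k(\tau_N+1)r_N/(4\omega)$. Comparison with an integral gives $\sum_{l\ge N}r_l\ge\frac{8k}{\pi^2}(\tau_N+1)r_N$. Hence
$$
G_\infty-G\ge\frac1{3\omega}\sum_{l>N}r_l\ge\frac{k(\tau_N+1)r_N}{4\omega}-\frac13.
$$
Thus $G+2E\le G_\infty+\frac13\le k\tau_++2k$.

If $\tau>\tau_N$, then $G(\tau)\le G(\tau_N)$ and $E(\tau)\le2E(\tau_N)$. The bound just proved at $\tau_N$ completes the proof. ∎

## Appendix B: Proof of the Filter Estimates (16)

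Write $b_l:=4Mn/l$. On $\mathbb H_\alpha$ we have $|1+b_ls|\ge\max\{b_l\omega,\,1-b_l\alpha\}$. In particular, any product of distinct factors of $\varphi_n$ has modulus at least $1-\alpha A_n\ge\frac12$. Using the bound $b_l\omega$ for the first $m$ factors gives
$$
|\varphi_n|\ge\tfrac12\max_{0\le m\le n}\binom nm(4M\omega)^m\ge\tfrac14\sum_{m=0}^n\binom nm(2M\omega)^m,
$$
which is the first estimate. The second follows from the telescoping identity $1-1/\varphi_n=\sum_lb_ls\prod_{i\le l}(1+b_is)^{-1}$. ∎
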